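# A Gauss–Markov theorem for heavy-tailed streaming datasets with late observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Renewable estimators replace the past of a data stream by a short summary. When observations arrive in i.i.d. order, they can match the full-data Huber estimator and so improve on least squares under heavy tails. We show that no algorithm with a short summary keeps this improvement if a small fraction of the observations can be late. We study a linear model with $N$ observations and $p$ independent, symmetric, sub-Gaussian covariates that do not concentrate near zero. The conditional error densities are symmetric and lie within a factor $1\pm N^{-1/3}$ of a known smooth density $f$. Each observation is moved to the end of the stream with probability at most $1/\log N$, and this probability may depend on the observation in the least favourable way. Suppose that $f$ has polynomial tails of index below six, as $t(5)$ does, and that $p$ exceeds a suitable power of $\log N$. Then no one-pass estimator of a coefficient with $N^{1-\delta}$ bits of memory has asymptotically smaller maximal mean squared error than least squares. For lighter polynomial tails, apart from boundary indices, the sharp bound is the variance of the best polynomial score. For Cauchy errors, uniform root-$N$ consistency is impossible. In contrast, for $p\le N^{1/7}$, the Cramér–Rao bound can be approached with a short summary if nothing is late, if a second pass is allowed, or if $p=o(\log N)$.

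**MSC2020 subject classifications:** Primary 62J05, 62F35; secondary 62C20, 68W27.

**Keywords and phrases:** Huber loss, streaming data, renewable estimation, arrival order, memory lower bound.

## 1. Introduction

A data stream that is too long to store must be analysed through summaries. Least squares is well suited to this, because its normal equations are sums that can be accumulated in any order. It is inefficient under heavy-tailed errors, and the usual robust alternatives have no such summaries. A basic question is whether their efficiency can be obtained at a similar storage cost.

The literature on online updating suggests that it can. Schifano et al. (2016) and Luo and Song (2020) replace each past batch by a linearization of its estimating function. Chen, Liu and Zhang (2019) treat quantile regression, and Gao et al. (2026) treat the Lasso. Luo, Zhou and Song (2023) and Cao and Wang (2026) allow some batches to be abnormal. Diakonikolas et al. (2022) give one-pass robust estimators for contaminated streams.

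Our starting point is the work of Jiang, Liang and Yu (2024). Consider the linear model
$$Y=\mathbf X^\top\boldsymbol\beta+\varepsilon, \tag{1.1}$$
with $\mathbf X\in\mathbb R^p$ and symmetric errors. They construct a renewable version of the estimator of Huber (1973) that stores $O(p^2)$ numbers and has the same limit distribution as the estimator computed from all $N$ observations.

The full-data estimator has a further property, which it shares with least squares: it does not depend on the order of arrival. Renewable theory does depend on that order, because early data must locate the point at which the score is linearized. In applications, some records are held for checking or are reported late, and whether this happens may depend on their values. The complete dataset is then still an i.i.d. sample, but its early part is slightly unrepresentative. We ask how much of the gain from robust estimation can be retained in this situation by any algorithm.

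For the covariate designs and error densities specified in Section 2, our contributions are as follows.

1. Suppose that each observation may be late with probability up to $1/\log N$, that $p$ exceeds a suitable power of $\log N$, and that memory is limited to $N^{1-\delta}$ bits. If the errors have finite variance and tail index below six, least squares is asymptotically minimax, with the exact constant, whenever its summary fits in memory. For lighter polynomial tails, apart from boundary indices, the best polynomial score takes its place.
2. For Student errors with fewer than two degrees of freedom, the root-$N$ rate is lost by a power of $\min(p,N)$.
3. These minimax results allow a vanishing amount of heteroskedasticity. With errors exactly independent of the covariates, bounded covariates, $p\ge N^\alpha$ and any fixed positive bound on the delay probability, the asymptotic expansion of Huber's estimator is still unattainable. This holds for tail index below six whenever Huber's estimator improves on least squares.
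4. For $p\le N^{1/7}$, the loss disappears if there are no delays, if there are two passes, or if $p=o(\log N)$.

The closest lower bounds concern computation on worst-case data. Li, Wang and Woodruff (2021) show that sketching $\boldsymbol\beta\mapsto\sum_i|\mathbf X_i^\top\boldsymbol\beta|^r$ accurately is expensive unless $r$ is an even integer. See Andoni et al. (2020) and Li, Lin and Woodruff (2023) for small dimensions. Munro and Paterson (1980) and Guha and McGregor (2009) show that the cost of computing a median depends on the order of the stream. Those results concern a prescribed function of the data, whereas here the data follow a regression model and every estimator is allowed. Statistical memory bounds for regression, such as those of Steinhardt and Duchi (2015) and Sharan, Sidford and Valiant (2019), concern i.i.d. order and memory below $p^2$.

Least squares is known to be efficient when only the conditional mean of homoskedastic errors is restricted (Chamberlain, 1987; Hansen, 2022). Symmetry ordinarily allows one to do better (Stone, 1975; Bickel, 1982). Our result shows that delays and limited memory together remove this advantage.

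The proof borrows several tools: the Fisher information method of Barnes, Han and Özgür (2020), the van Trees inequality (Gill and Levit, 1995), and the set systems of Nisan and Wigderson (1994). Hiding a signal from low-degree statistics is familiar from statistical query bounds, for example Diakonikolas, Kane and Stewart (2017). The new ingredients are a reflection identity that hides a regression shift among symmetric error laws, and a delay rule that superposes many such shifts.

Section 2 gives the setting and the main theorems. Section 3 describes estimators that attain the bounds. Section 4 evaluates the constants for Student errors, and Section 5 concludes. Proofs are in Appendix A.

## 2. Renewable estimation with late observations

### 2.1. Delays and memory

Fix an even density $f$ with variance $\sigma^2\in(0,\infty]$, and fix the law of $\mathbf X$. Let $\mathcal P_N$ be the set of models (1.1) in which $\|\boldsymbol\beta\|_2\le1$ and the conditional density $g(\cdot\mid\mathbf x)$ of $\varepsilon$ satisfies
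$$g(e\mid\mathbf x)=g(-e\mid\mathbf x),\qquad |g(e\mid\mathbf x)-f(e)|\le N^{-1/3}f(e). \tag{2.1}$$
The observations $(\mathbf X_i,Y_i)$, $i\le N$, are i.i.d. from a model in $\mathcal P_N$. The target is the first coefficient $\beta_1$.

A *delay rule of size $\eta$* is a measurable function $\pi(\mathbf x,y)\in[0,\eta]$. Independently for each $i$, observation $i$ is late with probability $\pi(\mathbf X_i,Y_i)$. The stream consists of the batch $D_1$ of on-time observations, followed by the batch $D_2$ of late ones. No observation is altered or lost.

A *$B$-bit estimator* reads the stream once and retains one of at most $2^B$ states between observations. Its update and output maps are arbitrary measurable functions. They may depend on $N$, $f$, the law of $\mathbf X$, the position in the stream, and an independent random seed that is not charged to memory. Define
$$\mathcal R_N(p,B,\eta)=\inf_{\tilde\beta_1}\ \sup_{P\in\mathcal P_N}\ \sup_{\pi\le\eta}\ \mathrm E(\tilde\beta_1-\beta_1)^2,$$
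where the infimum is over $B$-bit estimators. Our lower bounds use the memory restriction only once, between $D_1$ and $D_2$. They therefore also cover methods that hold a whole batch while processing it.

### 2.2. Hiding a regression shift

A small change in $\beta_1$ changes the conditional density of $Y$ in the direction $-x_1f'(y-\mathbf x^\top\boldsymbol\beta)$. Under (2.1) we may add to this direction a function that is even about $\mathbf x^\top\boldsymbol\beta$. We construct such additions for many candidate values of $\boldsymbol\beta$. Each resulting direction is the sum of a visible part and a hidden part, and the hidden parts of different candidates are orthogonal.

A function can be hidden in this way if its low-order moments vanish. Heavy tails make it cheap to adjust the higher moments of $-f'$, but its first moment is costly to adjust. For tail index below six, the visible part can thus be reduced to about $yf(y)/\sigma^2$, which carries exactly the information used by least squares.

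The delay rule makes the law of $D_1$ the same for all candidates. The second batch can identify the true candidate, but it says nothing more about $\beta_1$. A short summary of $D_1$ cannot preserve all the orthogonal hidden parts, so for a typical candidate only the visible part remains.

### 2.3. Large sample properties

We impose the following conditions.

**C1.** The density $f$ is even, positive and twice continuously differentiable, and $|f'|+|f''|\le c_1f$.

**C2.** There are $c_2,\nu>0$ such that $f(y)\ge c_2(1+|y|)^{-1-\nu}$ for all $y$.

**C3.** The coordinates $X_1,\dots,X_p$ of $\mathbf X$ are i.i.d. from a fixed symmetric sub-Gaussian law with variance one, and $\mathrm P(|X_1|\le t)\le c_3t$ for all $t>0$.

**Remark 2.1.** Conditions C1 and C2 hold for $t(\nu)$, and for a centred normal law contaminated by any positive proportion of $t(\nu)$. Condition C3 holds for Gaussian, uniform and Rademacher covariates.

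Write $\psi_f=-f'/f$ and $I(f)=\int\psi_f^2f$. The asymptotic variance associated with an odd score $\psi\in L^2(f)$ is
$$V(\psi)=\frac{\int\psi^2f}{\gamma(\psi)^2},\qquad \gamma(\psi)=\int\psi\,\psi_f f .$$
All limits below are as $N\to\infty$, and $p$ and $B$ may depend on $N$.

**Theorem 2.1.** *Suppose that C1–C3 hold with $\nu<6$, and let $\delta\in(0,1)$. There is a constant $A$ such that, if*
$$p\ge(\log N)^A,\qquad B\le N^{1-\delta},\qquad \eta\ge1/\log N, \tag{2.2}$$
*then*
$$\liminf N\mathcal R_N(p,B,\eta)\ge\sigma^2 .$$
*If in addition $\sigma^2<\infty$ and $B\ge Cp^2\log N$ for a suitable constant $C$, then $N\mathcal R_N(p,B,\eta)\to\sigma^2$, and least squares attains this limit.*

Here least squares is computed with $O(\log N)$ bits per number, and its output is clipped to $[-1,1]$.

The index six appears because a cubic score has finite variance only when the sixth moment is finite. For odd $d$ with $\int y^{2d}f<\infty$, let $V_d$ be the minimum of $V(\psi)$ over odd polynomials of degree at most $d$. Then $V_1=\sigma^2$. Also $V_d>1/I(f)$, since the bounded odd function $\psi_f$ is not a polynomial.

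**Theorem 2.2.** *Suppose that C1–C3 hold, that $d\ge1$ is odd, that $\int y^{2d}f<\infty$, and that $\nu<2d+4$. For every $\delta\in(0,1)$ there is a constant $A$ such that (2.2) implies*
$$\liminf N\mathcal R_N(p,B,\eta)\ge V_d .$$
*If in addition $p\le N^{1/7}$ and $B\ge Cp^d\log N$ for a suitable $C$, then $N\mathcal R_N(p,B,\eta)\to V_d$.*

This determines the constant for every $t(\nu)$ with $\nu>2$ and $\nu\notin\{6,10,14,\dots\}$. For $\nu<2$, the rate itself changes.

**Theorem 2.3.** *Let $f$ be the $t(\nu)$ density with $0<\nu<2$, suppose that C3 holds, and let $\delta\in(0,1)$. There are $A,c>0$ with the following property. Under (2.2), for all large $N$ and every $B$-bit estimator, there are a model in $\mathcal P_N$ and a delay rule of size $\eta$ for which*
$$\mathrm P\big\{\sqrt N\,|\tilde\beta_1-\beta_1|\ge\min(p,N)^c\big\}\ge c .$$

The next result concerns errors that are exactly independent of the covariates, as in Jiang, Liang and Yu (2024). With $\psi$ equal to Huber's score, (2.3) is the expansion behind their Theorem 2.2.

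**Theorem 2.4.** *Suppose that C1–C3 hold with $\nu<6$ and that the covariates are bounded. Let $\varepsilon$ be independent of $\mathbf X$ with density $f$. Fix $\alpha,\delta,\eta\in(0,1)$, and let $p\ge N^\alpha$ and $B\le N^{1-\delta}$. If $\psi$ is bounded and odd with $V(\psi)<\sigma^2$, then no sequence of $B$-bit estimators satisfies*
$$\sqrt N(\tilde\beta_1-\beta_1)=\frac1{\gamma(\psi)\sqrt N}\sum_{i=1}^NX_{i1}\psi(\varepsilon_i)+o_p(1) \tag{2.3}$$
*uniformly over $\|\boldsymbol\beta\|_2\le1$ and delay rules of size $\eta$.*

**Remark 2.2.** The vectors $\boldsymbol\beta$ used in the proofs have at most $1+\log N$ nonzero coordinates. The lower bounds therefore remain valid under that sparsity restriction, and they apply to penalized estimators.

## 3. Estimators that attain the bounds

### 3.1. Methodology

We use one-step estimators in the sense of Bickel (1975). They use the known $f$ and covariate law, as the definition of $\mathcal R_N$ permits, and they serve here as benchmarks.

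Let $\varphi$ be the characteristic function of $X_1$, and put $\chi=-\varphi'/\varphi$ near zero. Since $\chi'(0)=1$, we can fix $\omega\in(0,1]$ such that $\chi'\ge1/2$ on $[-\omega,\omega]$ and $\int\cos(\omega y)f(y)\,dy\ge1/2$. Reserve a set $\mathcal I$ of $n_0=\lceil N^{3/4}\rceil$ observations. Define a pilot estimator $\bar{\boldsymbol\beta}$ by
$$\bar\beta_j=\arg\min_{|z|\le1}\left|\chi(\omega z)-\frac{\sum_{i\in\mathcal I}X_{ij}\sin(\omega Y_i)}{\sum_{i\in\mathcal I}\cos(\omega Y_i)}\right|. \tag{3.1}$$
The final estimator is
$$\tilde\beta_1=\bar\beta_1+\frac1{(N-n_0)\gamma(\psi)}\sum_{i\notin\mathcal I}X_{i1}\psi(Y_i-\mathbf X_i^\top\bar{\boldsymbol\beta}), \tag{3.2}$$
clipped to $[-1,1]$.

**Theorem 3.1.** *Suppose that C1 and C3 hold and that $p\le N^{1/7}$. Let $V>1/I(f)$. In each of the following cases, some estimator has mean squared error at most $\{V+o(1)\}/N$, uniformly over $\mathcal P_N$ and the permitted delay rules:*

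1. *no delays, one pass, and $O(p\log N)$ bits;*
2. *arbitrary delay rules, two passes, and $O(p\log N)$ bits;*
3. *arbitrary delay rules, one pass, $p=o(\log N)$, and $N^{o(1)}$ bits.*

Thus the heteroskedasticity allowed by (2.1) causes no loss of efficiency on its own. Case 3 also shows that the lower bounds require at least logarithmic growth of $p$.

### 3.2. Algorithm

For a polynomial score, the sum in (3.2) can be prepared before the pilot is known. Polynomial summaries of this kind have been used for generalized linear models by Huggins, Adams and Broderick (2017).

**Algorithm 1.** One-pass estimation with late observations.

1. **Input:** the stream and an odd polynomial $\psi$ of degree at most $d$.
2. Choose $n_0$ stream positions uniformly at random to form $\mathcal I$.
3. At a position in $\mathcal I$, update the $p+1$ sums in (3.1).
4. At any other position, update the sums of $X_1$ times each monomial in $(\mathbf X,Y)$ of degree at most $d$.
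5. **Output:** compute (3.1), and evaluate (3.2) from the stored sums.

## 4. Numerical illustration

Table 1 gives exact values of the constants for $t(\nu)$ errors. We use $1/I(f)=(\nu+3)/(\nu+1)$, $\sigma^2=\nu/(\nu-2)$ for $\nu>2$, and
$$\frac1{V_3}=\frac1{\mu_2}+\frac{(3\mu_2-\mu_4/\mu_2)^2}{\mu_6-\mu_4^2/\mu_2},\qquad \mu_j=\int y^jf .$$

**Table 1.** Asymptotic variances under the conditions of Theorems 2.1, 2.2 and 3.1.

| Errors | Cramér–Rao bound (no delays) | Minimax value with delays | Least squares |
|---|---|---|---|
| $t(1)$ | $2$ | $\infty$ | $\infty$ |
| $t(3)$ | $3/2$ | $3$ | $3$ |
| $t(4)$ | $7/5$ | $2$ | $2$ |
| $t(5)$ | $4/3$ | $5/3$ | $5/3$ |
| $t(8)$ | $11/9$ | $14/11$ | $4/3$ |

## 5. Conclusion

In the models studied here, the efficiency of renewable robust estimation depends on the order of arrival. Once the dimension exceeds a suitable power of $\log N$, a vanishing fraction of late observations limits every one-pass method with $N^{1-\delta}$ bits to the accuracy of polynomial scores. For $t(3)$, $t(4)$ and $t(5)$ errors, this is the accuracy of least squares. No choice of smoothing or updating rule avoids the bound.

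The delay rules in the proofs are least favourable, and a specified delay mechanism may be easier to handle. The exponent $A$ that we obtain is large and has not been optimized. We have not determined the best exponent in Theorem 2.3, or the minimax constant when the errors are known to be exactly independent of the covariates.

## Appendix A: Proof of main results

Constants $c,C>0$ may change from line to line. In Lemma 3 they depend only on $f$, $\nu$ and $c_3$. Elsewhere they may also depend on the covariate law, $\delta$, $d$ and $\psi$. Put $\|F\|_f^2=\int F^2/f$. By C1, $f$ is bounded, $\|f'\|_f<\infty$, and
$$f(y+t)\le e^{c_1|t|}f(y),\qquad \|F(\cdot+t)\|_f\le e^{c_1|t|}\|F\|_f. \tag{A.1}$$
We write $[z]_w$ for $z$ clipped to $[-w,w]$.

The first lemma is a version of the trace bound of Barnes, Han and Özgür (2020). A symmetrization step replaces their sub-Gaussian assumption.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. Suppose that $\mathbf b(Z_1)\in\mathbb R^J$ has mean zero, $\mathrm E\,\mathbf b\mathbf b^\top\preceq\Lambda^2\mathbf I$ and $\|\mathbf b\|_2^2\le\Lambda^2J$. If $M=M(Z_1,\dots,Z_n)$ takes at most $2^B$ values, then*
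$$\mathrm E\Big\|\mathrm E\Big[\sum_i\mathbf b(Z_i)\,\Big|\,M\Big]\Big\|_2^2\le12B\Lambda^2(n+J\log J).$$

*Proof.* Take $2n$ i.i.d. variables $Z_i^\pm$ and independent uniform signs $s_i$, and realize $Z_i$ as $Z_i^{s_i}$. Put $\mathbf d_i=\mathbf b(Z_i^+)-\mathbf b(Z_i^-)$ and $\mathbf V=\sum_is_i\mathbf d_i$. The unused variables $Z_i^{-s_i}$ are independent of $M$, so
$$\mathrm E\Big[\sum_i\mathbf b(Z_i)\,\Big|\,M\Big]=\mathrm E[\mathbf V\mid M].$$
By Jensen's inequality, additional conditioning on all $Z_i^\pm$ can only increase the expected squared norm.

Fix these variables and let $\lambda=\|\sum_i\mathbf d_i\mathbf d_i^\top\|$, which we may assume positive. Then $\mathrm E\exp(\mathbf t^\top\mathbf V)\le\exp(\lambda\|\mathbf t\|_2^2/2)$ for all $\mathbf t$. For an event $\mathcal A$, let $\mathbf v=\mathrm E[\mathbf V\mid\mathcal A]$. We have
$$e^{\|\mathbf v\|_2^2/\lambda}\le\mathrm E\big[e^{\mathbf v^\top\mathbf V/\lambda}\mid\mathcal A\big]\le e^{\|\mathbf v\|_2^2/(2\lambda)}/\mathrm P(\mathcal A).$$
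Hence $\|\mathbf v\|_2^2\le2\lambda\log\{1/\mathrm P(\mathcal A)\}$. Averaging over the values of $M$ gives the bound $2\lambda B\log2$.

For independent positive semidefinite $J\times J$ matrices $\mathbf A_i$ with $\|\mathbf A_i\|\le R$, Theorem 5.1.1 of Tropp (2015) gives
$$\mathrm E\Big\|\sum_i\mathbf A_i\Big\|\le(e-1)\Big\|\sum_i\mathrm E\mathbf A_i\Big\|+R\log J.$$
Thus $\mathrm E\lambda\le4\Lambda^2\{(e-1)n+J\log J\}$, and the lemma follows. □

Let $\mathcal H(m,L)$ be the space of odd square-integrable functions that vanish outside $[-L,L]$ and are orthogonal, under Lebesgue measure, to all polynomials of degree at most $m$. Define
$$\mathcal E(m,L)=\min_{H\in\mathcal H(m,L)}\|f'+H\|_f .$$
The minimizer is an orthogonal projection for $\|\cdot\|_f$. Hence both $\mathcal E(m,L)$ and $\|H\|_f$ are at most $\|f'\|_f$.

**Lemma 2.** *Assume C1 and C2.*

*(a) Suppose that the conditions on $d$ and $\nu$ in Theorem 2.2 hold, or that $d=1$, $\nu<6$ and $V_1=\sigma^2=\infty$. For every $\zeta>0$ there is $C_\zeta$ such that, for $m\ge1$ and $L\ge C_\zeta$,*
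$$\mathcal E(m,L)\le V_d^{-1/2}+\zeta+C_\zeta m^{2d+5}L^{-(2d+4-\nu)/2}.$$

*(b) For the $t(\nu)$ density with $\nu<2$, and $m,L\ge1$,*
$$\mathcal E(m,L)\le C\{L^{-\nu/2}+m^3L^{-(2-\nu)/2}\}.$$

*Proof.* Let $H_0$ be odd and supported in $[-L,L]$. Let $P$ be its projection in $L^2[-L,L]$ onto polynomials of degree at most $m$, extended by zero. Then $H_0-P\in\mathcal H(m,L)$, and C2 gives
$$\mathcal E(m,L)\le\|f'+H_0\|_f+CL^{(1+\nu)/2}\|P\|_2,\qquad \|P\|_2^2=\int H_0P. \tag{A.2}$$
Markov's inequality for derivatives of polynomials, together with the Legendre expansion, gives
$$\sup_{[-L,L]}|P^{(j)}|\le(m^2/L)^j(m+1)(2L)^{-1/2}\|P\|_2. \tag{A.3}$$

(a) For $y_0>0$, let $\psi_0$ be the projection of $\psi_f$ onto polynomials of degree at most $d+1$ in $L^2(f\mathbf 1_{[-y_0,y_0]})$. It is odd, so its degree is at most $d$. Take $H_0=(\psi_f-\psi_0)f\mathbf 1_{[-y_0,y_0]}$. Then
$$\|f'+H_0\|_f^2=\int_{|y|\le y_0}\psi_0^2f+\int_{|y|>y_0}\psi_f^2f .$$
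The second term tends to zero as $y_0\to\infty$. If $\int y^{2d}f<\infty$, the normal equations for $\psi_0$ converge, and the first term tends to $1/V_d$.

If $d=1$ and $\sigma^2=\infty$, the first term equals
$$\Big\{\int_{-y_0}^{y_0}f-2y_0f(y_0)\Big\}^2\Big/\int_{-y_0}^{y_0}y^2f .$$
This tends to zero along a sequence, because $\liminf_{y\to\infty}yf(y)=0$.

In either case, fix $y_0$ with $\|f'+H_0\|_f\le V_d^{-1/2}+\zeta$. Since $H_0$ annihilates polynomials of degree at most $d+1$, Taylor's formula gives $\int H_0P\le C_\zeta\sup|P^{(d+2)}|$. Now apply (A.2) and (A.3).

(b) Take $H_0=-f'\mathbf 1_{[-L,L]}$. Then $\|f'+H_0\|_f^2\le c_1^2\int_{|y|>L}f\le CL^{-\nu}$. Since $P(0)=0$ and $\int|yf'|=1$, we have $\int H_0P\le\sup|P'|$. Apply (A.2) and (A.3) again. □

**Lemma 3.** *Assume C1 and C2. Let $N\ge3$, $m=2k+1\ge3$, $r<p$ and $T\ge1$. Suppose that:*

- *there is a family $\mathcal S$ of $J\le N$ subsets of $\{2,\dots,r+1\}$, each of size $m$, any two of which share at most $k$ elements;*
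- *the covariates are independent and symmetric, and $\mathrm EX_1^2\le1$;*
- *for $j\le r+1$, we have $|X_j|\le T$ and $\mathrm P(|X_j|\le t)\le2c_3t$ for all $t>0$.*

*There is a constant $K$, depending only on $f$, $\nu$ and $c_3$, with the following property. For $0<L\le N$ and $w>0$, put $\Lambda=L^{(6+\nu)m}$ and $\eta_0=KmT/L$. Assume that*
$$\eta_0\le1,\qquad L\Lambda w\sqrt{Jr\log N}\le1,\qquad K\Lambda w\le N^{-1/3}. \tag{A.4}$$
*Then for every $B$-bit estimator there are a model in $\mathcal P_N$ with $|\beta_1|\le w$ and $|g-f|\le K\Lambda wf$, and a delay rule of size $\eta_0$, such that*
$$\big\{N\mathrm E([\tilde\beta_1]_w-\beta_1)^2\big\}^{-1/2}\le\mathcal E(m,L)+C\left\{\sqrt{\frac{mT}L}+\Lambda w+\Lambda\sqrt{\frac BJ+\frac{B\log N}N}+\frac1{w\sqrt N}\right\}. \tag{A.5}$$

*Proof.* We take $K\ge2$, so that $L\ge2$ and $mT/L\le1/2$.

**Step 1: the reflection identity.** Let $H$ attain $\mathcal E(m,L)$, and note that $\|H\|_2\le C$. Set
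$$W(y)=\Big(\frac L2\Big)^m\int_{-\infty}^y\frac{(y-t)^{m-1}}{(m-1)!}H(t)\,dt .$$
The moment conditions on $H$ imply that $W$ vanishes outside $[-L,L]$ and that $\int W=0$. Since $H$ is odd and $m$ is odd, $W$ is even. Moreover, $W$ is twice continuously differentiable, and $|W|+|W'|+|W''|\le CL^{2m}$.

Let $a(z)=z/\max(z^2,L^{-2})$. This function is odd, bounded by $L$, and $L^2$-Lipschitz. For $S\in\mathcal S$, define
$$u_S(\mathbf x)=\frac1L\sum_{j\in S}x_j,\qquad a_S(\mathbf x)=\prod_{j\in S}a(x_j),$$
$$h_S(\mathbf x,y)=2a_S(\mathbf x)\sum_{R\subset S,\ |R|\le k}(-1)^{|R|}\,W\Big(y-\frac2L\sum_{j\in R}x_j\Big).$$
Then $\int h_S\,dy=0$. For every $y$, we also have
$$\mathrm E\,h_S(\mathbf X,y)h_{S'}(\mathbf X,y)=0\qquad(S\ne S'). \tag{A.6}$$
Indeed, each set $S\setminus R$ in the sum has at least $k+1$ elements, so it contains some $j\notin S'$. The corresponding term of the product depends on $X_j$ only through the centred factor $a(X_j)$.

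Write
$$h_S(\mathbf x,u_S+e)=o_S(\mathbf x,e)+v_S(\mathbf x,e),$$
where $o_S$ is odd in $e$ and $v_S$ is even in $e$. Then $\int v_S\,de=0$.

To compute $o_S$, identify $R$ with the sign vector $s\in\{\pm1\}^S$ that equals $-1$ exactly on $R$. The argument of $W$ is then $e+L^{-1}\sum_js_jx_j$. As $W$ is even, replacing $e$ by $-e$ replaces $s$ by $-s$ in this argument. The map $s\mapsto-s$ exchanges $|R|\le k$ with $|R|\ge k+1$ and reverses the sign of $\prod_js_j$. Hence
$$o_S(\mathbf x,e)=a_S(\mathbf x)\sum_{s\in\{\pm1\}^S}\Big(\prod_js_j\Big)W\Big(e+\frac1L\sum_js_jx_j\Big)=\lambda_S(\mathbf x)\,\mathrm E_UH\Big(e+\frac1L\sum_{j\in S}U_jx_j\Big). \tag{A.7}$$
Here the $U_j$ are independent and uniform on $[-1,1]$, and $\lambda_S(\mathbf x)=\prod_{j\in S}\min(1,L^2x_j^2)$. The last equality follows by writing each of the $m$ central differences as an integral.

Define the visible part
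$$\rho_S(\mathbf x,y)=-f'(y-u_S)-o_S(\mathbf x,y-u_S).$$
Both $u_S$ and the shift in (A.7) are at most $mT/L$ in absolute value. By C1 and (A.1), $\|\rho_S(\mathbf x,\cdot)\|_f\le C$ always, and
$$\|\rho_S(\mathbf x,\cdot)\|_f\le\mathcal E(m,L)+CmT/L\qquad\text{when }\lambda_S(\mathbf x)=1.$$
Since $\mathrm P\{\lambda_S(\mathbf X)<1\}\le Cm/L$, it follows that
$$\{\mathrm E\|\rho_S(\mathbf X,\cdot)\|_f^2\}^{1/2}\le\mathcal E(m,L)+C\sqrt{mT/L}. \tag{A.8}$$

The functions $h_S$ and $v_S$, and their first two derivatives in the last argument, are bounded by $CL^{4m}$. They vanish when that argument exceeds $L+1$ in absolute value. The map $(\mathbf x,y)\mapsto v_S(\mathbf x,y-u_S)$ is $CL^{4m+2}$-Lipschitz in the supremum norm. By C2 and $T\le L$,
$$T^2\big(|h_S|+|v_S|+|v_S'|+|v_S''|\big)\le C\Lambda f. \tag{A.9}$$
In the same way, the function $Tv_S(\mathbf x,y-u_S)/f(y)$ is bounded by $C\Lambda$, is $C\Lambda$-Lipschitz, and vanishes for $|y|>L+2$.

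**Step 2: the models.** For $|t|\le w$, let $P_{S,t}$ be the model with $\beta_1=t$, $\beta_j=1/L$ for $j\in S$, all other coefficients zero, and
$$g(e\mid\mathbf x)=f(e)+tx_1v_S(\mathbf x,e).$$
This function is even and integrates to one. For $K$ large, (A.9) gives $|g-f|\le K\Lambda wf$. Also $\|\boldsymbol\beta\|_2^2\le w^2+m/L^2\le1$. Thus $P_{S,t}\in\mathcal P_N$.

The conditional density of $Y$ is $p_{S,t}(\mathbf x,y)=g(y-u_S-tx_1\mid\mathbf x)$. By (A.1), (A.4) and (A.9),
$$|p_{S,t}-f(y)|\le C(mT/L)f(y),\qquad |\partial_t^2p_{S,t}|\le C\Lambda f(y). \tag{A.10}$$
Its derivative at zero is
$$\dot p_S:=\partial_tp_{S,t}|_{t=0}=x_1\{v_S(\mathbf x,y-u_S)-f'(y-u_S)\}=x_1(h_S+\rho_S). \tag{A.11}$$

**Step 3: the prior.** For $\boldsymbol\theta=(\theta_S)_{S\in\mathcal S}$, let
$$G(\boldsymbol\theta)=\sup_{\mathbf x,y}\Big|\sum_S\theta_S\dot p_S(\mathbf x,y)\Big|\Big/f(y).$$
This is a seminorm, and it is $C\Lambda$-Lipschitz in each coordinate. Let $\mu_0$ be the product density whose marginals are proportional to $(1-t^2/w^2)_+^2$. We claim that, for a large constant $C_0$,
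$$\mu_0(G\le G_0)\ge1/2,\qquad G_0=C_0\Lambda w\sqrt{Jr\log N}. \tag{A.12}$$

Use the first expression for $\dot p_S$ in (A.11), and bound $|x_1|$ by $T$. Take a grid of mesh $1/N$ in $[-T,T]^r\times[-L-2,L+2]$. It has at most $N^{Cr}$ points.

For the terms containing $v_S$, moving to the nearest grid point changes the sum by at most $C\Lambda wJ/N\le C\Lambda w$. At each grid point we have a sum of $J$ independent centred variables bounded by $C\Lambda w$.

For the terms containing $f'$, moving $\mathbf x$ to the grid costs at most $C\Lambda w$, uniformly in $y$. At a fixed grid value of $\mathbf x$, order the sets $S$ by $u_S(\mathbf x)$. On $[-1,1]$, the function $u\mapsto f'(y-u)/f(y)$ has supremum and total variation at most $C$, uniformly in $y$. Summation by parts therefore bounds the contribution, for all $y$ at once, by $CT$ times the largest absolute value of the $J$ partial sums of the $\theta_S$.

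Hoeffding's inequality and a union bound over these $N^{Cr}$ sums prove (A.12).

Now take the prior density
$$\mu(\boldsymbol\theta)\propto\mu_0(\boldsymbol\theta)\{1-G(\boldsymbol\theta)/(2G_0)\}_+^2 .$$
Its normalizing integral is at least $1/8$. Its support is compact and convex, and $\sqrt\mu$ is Lipschitz. For every $S$,
$$\int\frac{(\partial_S\mu)^2}{\mu}=4\int(\partial_S\sqrt\mu)^2\le C\Big(\frac1{w^2}+\frac{\Lambda^2}{G_0^2}\Big)\le\frac C{w^2}, \tag{A.13}$$
where $\partial_S=\partial/\partial\theta_S$.

**Step 4: the delay rule.** For $\boldsymbol\theta$ in the support of $\mu$, define
$$q_{\boldsymbol\theta}(\mathbf x,y)=(1-\eta_0/2)f(y)+\sum_{S\in\mathcal S}\{p_{S,\theta_S}(\mathbf x,y)-p_{S,0}(\mathbf x,y)\}.$$
By (A.10) and (A.4), the sum is at most $(2G_0+C\Lambda Jw^2)f\le Cf/L$ in absolute value. Choose $K$ so large that this bound and the first bound in (A.10) are both at most $\eta_0f/8$. Then, for every $S$,
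$$q_{\boldsymbol\theta}\ge(1-5\eta_0/8)f,\qquad(1-\eta_0)p_{S,\theta_S}\le q_{\boldsymbol\theta}\le p_{S,\theta_S}. \tag{A.14}$$

For the pair $(S,\boldsymbol\theta)$, generate the data from $P_{S,\theta_S}$ and use the delay rule
$$\pi=1-q_{\boldsymbol\theta}/p_{S,\theta_S}\in[0,\eta_0].$$
Since $\int q_{\boldsymbol\theta}\,dy=1-\eta_0/2$, the delay indicators are i.i.d. Bernoulli$(\eta_0/2)$ for all $(S,\boldsymbol\theta)$. Given the indicators, the two batches are independent i.i.d. samples with the following properties.

- The on-time observations have conditional density $q_{\boldsymbol\theta}/(1-\eta_0/2)$, which does not depend on $S$.
- The late observations have conditional density $(p_{S,\theta_S}-q_{\boldsymbol\theta})/(\eta_0/2)$, which does not depend on $\theta_S$.

**Step 5: the information bound.** Condition on the delay indicators and on the seed. Let $Z_1,\dots,Z_n$ be the on-time observations, and let $M$ be the state after they have been read. The output is a function of $M$ and $D_2$. Put
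$$\ell_S=\partial_S\log\mathrm P_{\boldsymbol\theta}(M)=\mathrm E_{\boldsymbol\theta}\Big[\sum_{i\le n}\frac{\partial_Sq_{\boldsymbol\theta}}{q_{\boldsymbol\theta}}(Z_i)\,\Big|\,M\Big].$$
Differentiation under the integral is valid because the ratios are bounded.

The law of $D_2$ does not involve $\theta_S$. Integration by parts in $\theta_S$, with $\boldsymbol\theta\sim\mu$, therefore gives
$$\mathrm E\big[([\tilde\beta_1]_w-\theta_S)(\partial_S\log\mu+\ell_S)\big]=1 .$$
Average this identity over a uniform $S\in\mathcal S$, the indicators and the seed, and denote the resulting expectation by $\bar{\mathrm E}$. The Cauchy–Schwarz inequality and (A.13) yield
$$\{\bar{\mathrm E}([\tilde\beta_1]_w-\theta_S)^2\}^{-1/2}\le(\bar{\mathrm E}\,\ell_S^2)^{1/2}+C/w. \tag{A.15}$$

By (A.10) and (A.11), $\partial_Sq_{\boldsymbol\theta}/q_{\boldsymbol\theta}=b_S+\phi_S$, where
$$b_S=\frac{x_1h_S}{q_{\boldsymbol\theta}},\qquad\Big|\phi_S-\frac{x_1\rho_S}{q_{\boldsymbol\theta}}\Big|\le C\Lambda w .$$
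Both terms are centred under the on-time law, since $\int h_S\,dy=\int\partial_Sq_{\boldsymbol\theta}\,dy=0$. The variable $X_1$ is independent of $\rho_S(\mathbf X,\cdot)$. Hence (A.8) and (A.14) give
$$\{\mathrm E_{\boldsymbol\theta}\phi_S^2(Z_1)\}^{1/2}\le\mathcal E(m,L)+C\sqrt{mT/L}+C\Lambda w .$$
The contribution of $\phi_S$ to $(\bar{\mathrm E}\ell_S^2)^{1/2}$ is at most $\sqrt N$ times this bound.

For a unit vector $(z_S)$, relations (A.14), (A.6) and (A.9) give
$$\mathrm E_{\boldsymbol\theta}\Big(\sum_Sz_Sb_S\Big)^2\le C\int\frac{\mathrm E\{\sum_Sz_Sh_S(\mathbf X,y)\}^2}{f(y)}\,dy\le C\Lambda^2 .$$
Also $\sum_Sb_S^2\le C\Lambda^2J$. The joint law of $(Z_1,\dots,Z_n,M)$ is the same for every $S$, so Lemma 1 applies to the vector $(b_S)_S$ at each $\boldsymbol\theta$. The contribution of $b_S$ to $(\bar{\mathrm E}\ell_S^2)^{1/2}$ is therefore at most
$$C\Lambda\{B(N+J\log J)/J\}^{1/2}.$$

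Insert the two contributions into (A.15) and divide by $\sqrt N$. Some pair $(S,\boldsymbol\theta)$ has risk at least the average risk, and this pair satisfies (A.5). □

We take $\mathcal S$ from the construction of Nisan and Wigderson (1994). Let $Q\ge m$ be prime. Consider the graphs, over $m$ fixed points of $\mathbb F_Q$, of the polynomials of degree at most $k$. They form $Q^{k+1}$ subsets of size $m$ in a set of size $r=mQ$, and any two share at most $k$ elements.

**Lemma 4.** *Assume C1–C3. Let $\delta\in(0,1)$, $B\le N^{1-\delta}$, $\eta\ge1/\log N$ and $\kappa=80(6+\nu)/\delta$. Suppose that*
$$L\ge(\log N)^4,\qquad L^{2\kappa}\le\min(p,N^{\delta/16}),\qquad 1\le w\sqrt N\le N^{\delta/16}.$$
*For large $N$ there is an integer $m\in[3,\log N]$ with the following property. For every $B$-bit estimator, some model in $\mathcal P_N$ with $|\beta_1|\le w$ and some delay rule of size $\eta$ satisfy*
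$$\{N\mathrm E([\tilde\beta_1]_w-\beta_1)^2\}^{-1/2}\le\mathcal E(m,L)+CL^{-1/4}+C/(w\sqrt N).$$

*Proof.* Choose a prime $Q\in[L^\kappa,2L^\kappa]$, and put
$$k=\Big\lceil\frac{\log N}{\kappa\log L}\Big\rceil,\quad m=2k+1,\quad r=mQ,\quad J=\lceil N^{1-\delta/2}\rceil,\quad T=\log N .$$
Then $m\le5\log N/(\kappa\log L)\le\log N\le Q$, $r<L^{2\kappa}\le p$, and $Q^{k+1}\ge N\ge J$. So the family $\mathcal S$ exists.

We also have $\Lambda\le N^{\delta/16}$, $r\le N^{\delta/16}$ and $L\le N^{\delta/32}$. It follows that
$$\eta_0\le K/(\log N)^2,\qquad L\Lambda w\sqrt{Jr\log N}\le N^{-\delta/16}\sqrt{2\log N},\qquad\Lambda w\le N^{-3/8}.$$
Thus, for large $N$, (A.4) holds and $\eta_0\le\eta$. In (A.5), $\sqrt{mT/L}\le L^{-1/4}$. The terms containing $\Lambda$ are $O(N^{-\delta/8})$, and hence $O(1/(w\sqrt N))$.

Apply Lemma 3 to the covariate law conditioned on $\max_{j\le r+1}|X_j|\le T$. This conditioning preserves independence and symmetry and does not increase $\mathrm EX_1^2$. For large $N$, it at most doubles $c_3$. Extend the resulting model and delay rule by setting $g=f$ and $\pi=0$ at the remaining values of $\mathbf x$.

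Under the original covariate law, all $N$ observations satisfy the restriction with probability at least $1-1/N$, by sub-Gaussianity. The risk is therefore at least $1-1/N$ times the risk under the conditioned law. This factor is absorbed by the remainder terms. □

**Lemma 5.** *Assume C1, C3 and $p\le N^{1/7}$. Let $\psi$ be odd and twice differentiable, with $\gamma(\psi)\ne0$. Suppose that, for some $d\ge0$,*
$$|\psi|+|\psi'|+|\psi''|\le C(1+|y|)^d,\qquad\int|y|^{2d}f<\infty .$$
*If the index set $\mathcal I$ is independent of the data, then (3.2) has mean squared error at most $\{V(\psi)+o(1)\}/N$, uniformly over $\mathcal P_N$.*

*Proof.* When $g=f$, independence gives
$$\mathrm E\cos(\omega Y)=\Big\{\int\cos(\omega y)f(y)\,dy\Big\}\prod_j\varphi(\omega\beta_j)\ge\frac14,\qquad\mathrm EX_j\sin(\omega Y)=\chi(\omega\beta_j)\,\mathrm E\cos(\omega Y).$$
The inequality uses $\varphi(z)\ge1-z^2/2$ and $\|\boldsymbol\beta\|_2\le1$. Under (2.1), each expectation changes by at most $N^{-1/3}$.

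By sub-Gaussian concentration, the $p+1$ sample means over $\mathcal I$ are all within $N^{-1/3}$ of their expectations, except with probability at most $Cp\exp(-cN^{1/12})=o(1/N)$. The exceptional event is negligible because the output is clipped. Outside it,
$$\|\bar{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\le CpN^{-2/3}=o(N^{-1/2}).$$

Condition on such a pilot, and write $t=\mathbf X^\top(\bar{\boldsymbol\beta}-\boldsymbol\beta)$ for a fresh observation. Symmetry, (2.1) and Taylor's formula give
$$\mathrm E[\psi(\varepsilon-t)\mid\mathbf X]=-\gamma(\psi)t+O\{N^{-1/3}|t|+t^2(1+|t|)^d\}.$$
Here we used $\int\psi'f=\gamma(\psi)$.

We have $\mathrm EX_1t=\bar\beta_1-\beta_1$, and $t$ is sub-Gaussian with parameter $C\|\bar{\boldsymbol\beta}-\boldsymbol\beta\|_2$. The conditional bias of (3.2) before clipping is therefore $o(N^{-1/2})$. Similarly, $\mathrm EX_1^2\psi^2(\varepsilon-t)\to\int\psi^2f$ uniformly. The conditional variance is thus at most $\{V(\psi)+o(1)\}/N$. Clipping does not increase the error. □

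Two implementation facts are used below.

First, a uniformly random set of stream positions corresponds to a uniformly random set of original indices, independent of the data. Lemma 5 therefore applies to it under any delay rule.

Second, for $p\le N$, all $|X_{ij}|\le\log N$ except with probability $o(1/N)$. If $\sigma^2<\infty$, the same is true of the event that all $|Y_i|\le N^2$. An algorithm may output zero when a bound that it needs fails. Otherwise, rounding each stored summand to a multiple of $N^{-C}$, with $C$ large, changes the estimators below by $O(1/N)$ on the good events used in their analyses.

**Proof of Theorems 2.1 and 2.2.** For Theorem 2.1, take $d=1$. Put
$$a_0=\max\Big\{4,\frac{4d+12}{2d+4-\nu}\Big\},\quad L=(\log N)^{a_0},\quad A=2\kappa a_0,\quad w=N^{-1/2+\delta/16}.$$
Lemma 4 applies for large $N$. Since $m\le\log N$, Lemma 2(a) gives
$$\mathcal E(m,L)\le V_d^{-1/2}+\zeta+C_\zeta/\log N .$$
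Clipping to $[-w,w]$ does not increase the error when $|\beta_1|\le w$. Hence $\liminf N\mathcal R_N\ge(V_d^{-1/2}+\zeta)^{-2}$. Letting $\zeta\downarrow0$ proves both lower bounds.

For the upper bound in Theorem 2.1, store $\mathbf A=\sum_i\mathbf X_i\mathbf X_i^\top$ and $\sum_i\mathbf X_iY_i$. This takes $O(p^2\log N)$ bits and does not depend on the order. The assumptions on $B$ imply $p\le\sqrt N$.

For independent isotropic sub-Gaussian rows, Theorem 4.6.1 of Vershynin (2018) gives $\lambda_{\min}(\mathbf A)^{1/2}\ge\sqrt N-C(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$. Take $t=N^{1/4}$. Given covariates in this event, the least squares estimator of $\beta_1$ is unbiased, with variance at most
$$(1+N^{-1/3})\sigma^2/\lambda_{\min}(\mathbf A)\le\{\sigma^2+o(1)\}/N .$$
The complementary event contributes $o(1/N)$ after clipping.

For the upper bound in Theorem 2.2, run Algorithm 1 with a polynomial attaining $V_d$. It stores $O(p^d)$ sums of $O(\log N)$ bits each, and Lemma 5 applies. □

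**Proof of Theorem 2.3.** Put
$$a_0=\max\{4,12/(2-\nu)\},\quad A=2\kappa a_0,\quad L=\min(p,N^{\delta/16})^{1/(2\kappa)},\quad c_0=\min(\nu,2-\nu)/4 ,$$
and take $w=L^{c_0}/\sqrt N$. For large $N$ we have $L\ge(\log N)^{a_0}$, so Lemma 4 applies and $m^3\le L^{(2-\nu)/4}$. Lemma 2(b) then gives $\mathcal E(m,L)\le CL^{-c_0}$. Thus, for some model and delay rule,
$$\mathrm E([\tilde\beta_1]_w-\beta_1)^2\ge c'w^2 .$$
This squared error is at most $4w^2$, so it is at least $c'w^2/2$ with probability at least $c'/8$. The unclipped error is no smaller. Since $L\ge\min(p,N)^{\delta/(32\kappa)}\to\infty$, the theorem follows for a sufficiently small $c$. □

**Proof of Theorem 2.4.** Fix $V'$ with $V(\psi)<V'<\sigma^2$, and let $T\ge1$ bound the covariates. Put $\alpha'=\min(\alpha,\delta/16)$, $k=\lceil2/\alpha'\rceil$ and $m=2k+1$. Choose a prime $Q\in[N^{\alpha'/2},2N^{\alpha'/2}]$, and let $r=mQ$ and $J=\lceil N^{1-\delta/2}\rceil$. The family $\mathcal S$ exists for large $N$.

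Now $m$ and $T$ are constants. Take $L$ constant and $w=w_0/\sqrt N$ with $w_0$ constant, so that $\Lambda$ is constant as well. By Lemma 2(a), we can choose $L$ and $w_0$ so large that $\eta_0\le\eta$ and the right side of (A.5) is eventually at most $V'^{-1/2}$. Conditions (A.4) hold for large $N$. Hence, for any sequence of estimators, there are models $P_N$ and delay rules with
$$N\mathrm E_{P_N}([\tilde\beta_1]_w-\beta_1)^2\ge V',\qquad|\beta_1|\le w,\qquad |g-f|\le K\Lambda w_0f/\sqrt N . \tag{A.16}$$

Let $\bar P_N$ have the same coefficients and the same delay rule, but independent errors with density $f$. The likelihood ratio of the whole experiment under $P_N$ relative to $\bar P_N$ has second moment at most
$$(1+K^2\Lambda^2w_0^2/N)^N\le\exp(K^2\Lambda^2w_0^2).$$
If (2.3) held uniformly, its remainder would therefore also be $o_p(1)$ under $P_N$.

Under $P_N$, conditional symmetry makes the summands in (2.3) centred. The leading term thus has second moment at most $\{1+o(1)\}V(\psi)$. The variable $\sqrt N|[\tilde\beta_1]_w-\beta_1|$ is bounded both by $2w_0$ and by $\sqrt N|\tilde\beta_1-\beta_1|$. It follows that
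$$\limsup N\mathrm E_{P_N}([\tilde\beta_1]_w-\beta_1)^2\le V(\psi),$$
which contradicts (A.16). □

**Proof of Theorem 3.1.** Finite linear combinations of the functions $\sin(ty)$ are dense among the odd functions in $L^2(f)$. Indeed, if an odd $F\in L^2(f)$ is orthogonal to all of them, then $Ff$ has zero Fourier transform. Approximating $\psi_f$, choose a finite sum $\psi(y)=\sum_lz_l\sin(t_ly)$ with $V(\psi)<V$. Lemma 5 applies with $d=0$, so it remains to compute (3.2) within the stated memory.

In case 1, let $\mathcal I$ be the first $n_0$ observations, and accumulate the sum in (3.2) afterwards. In case 2, choose $\mathcal I$ at random, compute the pilot in the first pass, and compute the sum in the second. Both methods use $O(p\log N)$ bits.

In case 3, choose $\mathcal I$ at random and let $k=\lceil\log N\rceil$. For each $l$, store the sums over $i\notin\mathcal I$ of $X_{i1}\exp(\mathrm it_lY_i)$ times each monomial in $\mathbf X_i$ of degree at most $k$. At the end, evaluate (3.2) with $\exp(-\mathrm it_l\mathbf X_i^\top\bar{\boldsymbol\beta})$ replaced by its Taylor polynomial of degree $k$.

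On the good event in Lemma 5, $\|\bar{\boldsymbol\beta}\|_2\le2$. By sub-Gaussian moment bounds, the replacement changes the estimator in $L^2$ by at most
$$(C\sqrt k)^{k+1}/(k+1)!=o(1/N).$$
Each stored sum needs $O(\log^2N)$ bits. The number of sums is $O\big(\binom{p+k}{p}\big)$, which is $N^{o(1)}$ when $p=o(\log N)$. □
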